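\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Span}{span}

\begin{document}
\begin{frontmatter}
\title{Worst-case convergence of two-level preconditioners on median-packed
R-tree agglomerates of quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The preconditioner R3MG-C of Polverino, Feder and Heltai uses polynomial coarse
spaces on agglomerates generated by an R-tree. Its convergence theory assumes
that the agglomerates are small and well shaped. We determine what happens
without this assumption when the tree is packed by median cuts in cyclically
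alternating directions. We consider the Poisson problem on quasi-uniform,
shape-regular meshes in two and three dimensions, with Jacobi smoothing, fixed
polynomial degrees, and a bounded number of points or cells per agglomerate.
The two-level condition number is then $O(h^{-1})$, and this exponent is
optimal: for every $\delta>0$, linear elements on suitable meshes of the square
or the cube give a lower bound of order $h^{-1+\delta}$. Uniform convergence also
fails on simple meshes. For a dense set of L-shaped domains and every fixed
element degree, randomly perturbed Cartesian grids give a lower bound of order
$h^{-2/3}$ with probability close to one. Both lower bounds hold for point-based
agglomeration with any local coarse spaces of dimension less than the prescribed
agglomerate size. On the square, we also find the exact worst-case exponent of
the agglomerate diameter as a function of the contrast in mesh density.
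Splitting a small fraction of the agglomerates restores uniform two-level
convergence.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Agglomeration makes multigrid available on meshes that come without a hierarchy.
The theory of such methods is usually conditional: it postulates that the
agglomerates have a controlled size and shape, while in practice they are
produced by a heuristic. The preconditioner R3MG-C of Polverino, Feder and
Heltai~\cite{PFH} is of this kind. It groups cells or support points with an
R-tree and interpolates polynomials of degree $p'$ on each group. Its two-level
analysis concerns quasi-uniform meshes of size $h$ and elements of degree $p$. It
assumes bounding boxes of bounded aspect ratio, and it is uniform in $h$ only if
the largest agglomerate diameter $H$ is $O(h)$. Whether the tree has these
properties is left open. In the two-level tests of~\cite{PFH} on an unstructured
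square, for instance, $H/h$ rises from $2.92$ to $5.00$ over six refinements, with
the tree parameters unchanged.

This paper finds the best exponent of $h$ in a two-level estimate that makes no
assumption on the shape of the agglomerates. We study the \emph{median-packed}
R-tree, obtained by halving the data repeatedly along the coordinate directions
taken in turn (Definition~\ref{def:tree}). Remark~\ref{rem:boost} relates it to
the library used in~\cite{PFH}. The degrees $p,p'$ are fixed, and each
agglomerate contains between $L$ and $2L$ points or cells, with $L$ fixed. Let $K$
be the approximation constant of the coarse space, which is comparable to the
two-level condition number with Jacobi smoothing. We prove that
\[
  K\le C h^{-1}
\]
for every quasi-uniform, shape-regular family of meshes in dimension $d=2,3$
(Theorem~\ref{thm:upper}). Conversely, for every $\delta>0$ there is such a family
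on the unit square or cube with $K\ge c\,h^{-1+\delta}$
(Theorem~\ref{thm:sharp}). This example has $p=1$ and point-based agglomeration.
It allows any local coarse spaces of dimension less than $L$, so the loss cannot
be repaired by replacing the polynomials with local eigenfunctions.

The meshes of that example are designed to be bad, but a loss occurs without
any such design. Remove from the unit square an upper right corner of width
$0.4387\ldots$ and height $0.5697\ldots$, take a Cartesian grid, and perturb its
vertices at random. We show that $K\ge c\,h^{-2/3}$ with probability close to one,
for point-based agglomeration, every fixed $p$, and the same local spaces. This
holds for a dense set of L-shaped domains, and for $p\ge2$ there is a version for
cell-based agglomeration (Lemma~\ref{lem:dense} and Theorem~\ref{thm:L}).

On the square, suppose that the density of the points varies at most by a factor
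$\rho$. We prove that
\[
  H\le C h^{(1-\alpha)/(1+\alpha)},\qquad \alpha=\log_2\frac{2\rho+1}{\rho+2},
\]
and that the exponent is optimal for every $\rho$, already for $p=1$ and
point-based agglomeration. In particular, no contrast $\rho>1$ is small enough to
keep $H/h$ bounded, and the same is true of $K$ (Theorems~\ref{thm:contrast}
and~\ref{thm:near}).

Polynomial extensions of the coarse space of Nicolaides~\cite{Nic} were studied
earlier by Edwards and Bridson~\cite{EB}. Badia and Manyer~\cite{BM} have recently
proved two-level bounds for related auxiliary spaces. They assume quasi-uniform,
star-shaped agglomerates and note that automatic clustering need not deliver
them. Napov and Notay~\cite{NN} obtain guaranteed convergence for M-matrices by
testing each aggregate as it is formed. The quality of R-tree agglomerates was
assessed experimentally in~\cite{FCH}. We know of no earlier convergence bound,
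upper or lower, derived from the packing rule itself.

The binary tree behind this rule is Bentley's $k$-d tree~\cite{Ben}, used for mesh
partitioning in~\cite{BB}. For arbitrary point sets, it is well known that its
boxes can be thin~\cite{DGK} and that packed R-trees can answer queries
slowly~\cite{ABHY}. Here the points are quasi-uniform, and the quantity of interest
is an eigenvalue. Our upper bound localizes the line-counting argument of Lee and
Wong~\cite{LW}. The idea of amplifying distortion by iterating a bounded density
pattern, used in Section~\ref{sec:cube}, is borrowed from the constructions of
separated nets in~\cite{BK,McM}.

Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:tree}
and~\ref{sec:prec} define the tree and the preconditioner.
Section~\ref{sec:analysis} proves the upper bounds and gives a simple repair.
Section~\ref{sec:examples} constructs the examples.

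\section{Notation and model problem}\label{sec:notation}

Let $\Omega\subset(0,1)^d$, $d=2,3$, be a Lipschitz polygon or polyhedron. We
consider $-\Delta u=f$ in $\Omega$ with $u=0$ on $\partial\Omega$, and write
$\norm{v}_A=\norm{\nabla v}_{L^2(\Omega)}$. Functions in $H^1_0(\Omega)$ are
extended by zero.

\subsection{Meshes and finite element spaces}

Meshes are conforming, shape-regular and quasi-uniform, with maximal cell
diameter $h$. Their cells are simplices or multilinear images of a cube. The space
$V\subset H^1_0(\Omega)$ consists of continuous Lagrange elements of degree $p$
with fixed reference nodes. The basis function of an interior support point $x$
is $\phi_x$, the stiffness matrix is $A$, and its diagonal is $D$.

The constants in $\lesssim$, $\sim$ and $O(\cdot)$ are independent of $h$, which is
assumed small. They may depend on $\Omega$, $p$, the mesh regularity, the size
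parameter $L$ below, and the fixed parameters of each statement. By scaling,
\begin{equation}\label{eq:D}
  \norm{v}_D^2\sim h^{d-2}\sum_x v(x)^2\qquad(v\in V),
\end{equation}
where $x$ runs over the support points.

\section{R-tree-based agglomeration}\label{sec:tree}

As in~\cite{PFH}, agglomeration is either point-based or cell-based. The
\emph{keys} are the support points in the first case, and the centers of the
bounding boxes of the cells in the second. There are $N\sim h^{-d}$ keys, and a box
with sides $s_j\ge h$ contains $O(\prod_j s_j/h^d)$ of them. All boxes are
axis-parallel.

\begin{definition}[Median-packed tree]\label{def:tree}
A node consists of a closed box and a set of keys in it. The root is $[0,1]^d$
with all keys. A node of depth $k$ is cut into two children by a hyperplane
orthogonal to the axis $1+(k\bmod d)$, so that their numbers of keys differ by at
most one. Keys on the hyperplane may go to either child. Given an integer
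$L\ge2$, the \emph{agglomerates} are the nodes of the depth $k_*$ for which
$L\le N2^{-k_*}<2L$.
\end{definition}

The boxes of each depth $k$ tile the cube, and each node of that depth has
$\lfloor N2^{-k}\rfloor$ or $\lceil N2^{-k}\rceil$ keys. Keeping every $s$-th level
and shrinking the boxes to their contents gives an R-tree~\cite{Gut} of capacity
$2^s$.

Let $\mathcal P_i$ be the set of support points owned by agglomerate $i$. In the
cell-based case, each support point is given to one of the agglomerates that have
a cell containing it, by any rule. Thus every point of $\mathcal P_i$ is within
distance $h$ of a key of agglomerate $i$. We set $H=\max_i\diam\mathcal P_i$.

\begin{remark}\label{rem:boost}
The implementation in~\cite{PFH} relies on Boost.Geometry. To our knowledge, the
packing constructor of that library takes the cutting direction from the longest
side of a nominal box, which it halves at every cut wherever the keys lie. This
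gives Definition~\ref{def:tree} when the initial box is a cube, the capacity is a
power of two and $N$ is a power of the capacity. For other $N$, the cuts are
shifted so as to fill the subtrees. Our theorems concern
Definition~\ref{def:tree}, and we have not run the library. They do not cover
trees built by successive R$^*$ insertions~\cite{BKSS}, or by cutting the longest
side of the actual bounding box.
\end{remark}

A \emph{$j$-plate} is a $j$-dimensional axis-parallel cube none of whose vertices
lies in a hyperplane containing a face of a box of the tree. If a cut is parallel
to a plate, at most one child meets the plate. Hence $d$ consecutive levels
multiply the number of boxes meeting a $j$-plate by at most $2^j$. Since
$2^{k_*}\sim h^{-d}$, a $j$-plate that meets $F$ boxes of depth $dk\le k_*$ meets
\begin{equation}\label{eq:growth}
  O\bigl(F\,(2^kh)^{-j}\bigr)
\end{equation}
boxes of depth $k_*$. Let $\Pi(r)$ be the largest number of boxes of depth $k_*$
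met by a $(d-1)$-plate of side $r$.

\begin{lemma}\label{lem:plates}
For $r\ge h$, it holds that $\Pi(r)\lesssim r^{1/2}h^{-1}$ if $d=2$, and
$\Pi(r)\lesssim r^{7/6}h^{-2}$ if $d=3$.
\end{lemma}
\begin{proof}
For $r\ge1$, use \eqref{eq:growth} with $k=0$. Otherwise, let $F_j(k)$ be the
largest number of boxes of depth $dk$ met by a $j$-plate of side $r$. Then
$F_0(k)\le1$.

Suppose that a box meets a $j$-plate but none of its $2j$ faces. Then its
projection onto the $j$ directions of the plate lies inside that of the plate. All
such nodes together have $O(r^jN)$ keys, and each has at least $N2^{-dk}/2$.
Therefore
\[
  F_j(k)\lesssim r^j2^{dk}+F_{j-1}(k).
\]
Choosing $2^{k_1}\sim r^{-1/d}$ gives $F_1(k_1)\lesssim1$, and so
$F_1(k)\lesssim r^{1/d}2^k$ for $k\ge k_1$. For $d=2$, the claim follows from
\eqref{eq:growth}. For $d=3$, choose $k_2\ge k_1$ with $2^{k_2}\sim r^{-5/6}$. Then
\[
  F_2(k_2)\lesssim r^{2-5/2}+r^{1/3-5/6}\sim r^{-1/2},
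\]
and \eqref{eq:growth} gives $\Pi(r)\lesssim r^{-1/2}r^{5/3}h^{-2}$. Both depths
used are less than $k_*$ for small $h$.
\end{proof}

\section{Two-level preconditioner}\label{sec:prec}

The coarse space is $V^c=\bigoplus_iV_i^c$, where
\[
  V_i^c\subset\Span\{\phi_x: x\in\mathcal P_i\setminus\partial\Omega\}.
\]
In R3MG-C, $V_i^c$ consists of the functions
$\sum_{x\in\mathcal P_i\setminus\partial\Omega}q(x)\phi_x$ with
$q\in\mathcal Q^{p'}$, so $\dim V_i^c\le(p'+1)^d$. Our upper bounds assume only
that $V_i^c$ \emph{contains the constants}, meaning the function obtained from
$q=1$. Our lower bounds assume only a bound on $\dim V_i^c$. We define
\[
  K=\max_{v\in V\setminus\{0\}}\ \min_{v^c\in V^c}
  \frac{\norm{v-v^c}_D^2}{\norm{v}_A^2}.
\]

Let $R$ be a symmetric smoother with $\norm{I-RA}_A<1$, and set $\bar R=2R-RAR$.
Let $E=(I-RA)(I-P_c)$, where $P_c$ is the $A$-orthogonal projection onto a proper
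subspace $V^c\ne\{0\}$. The two-level identity~\cite{FVZ,XZ} states that
\[
  \norm{E}_A^2=1-\frac1{K_R},\qquad
  K_R=\max_{v\ne0}\ \min_{v^c\in V^c}
  \frac{\norm{v-v^c}_{\bar R^{-1}}^2}{\norm{v}_A^2},
\]
and $K_R$ is the condition number obtained with the symmetric two-level
preconditioner. Let $\lambda_{\max}$ be the largest eigenvalue of $D^{-1}A$, so that
$1\le\lambda_{\max}\lesssim1$. For the Jacobi smoother $R=\lambda_{\max}^{-1}D^{-1}$
we have $R\le\bar R\le2R$, and hence $K_R\sim K$.

\begin{remark}
Lower bounds for $K$ also apply to Chebyshev smoothing. Let $I-RA=\pi(D^{-1}A)$,
where $\pi$ has degree $\nu$, $\pi(0)=1$, and $|\pi|<1$ on $(0,\lambda_{\max}]$.
Markov's polynomial inequality gives $1-\pi(t)^2\le4\nu^2t$ on that interval. Thus
$\bar R\le4\nu^2D^{-1}$ and $K_R\ge K/(4\nu^2)$.
\end{remark}

\section{Convergence analysis of the two-level preconditioner}\label{sec:analysis}

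An agglomerate may consist of isolated points far from each other, so no
Poincar\'e inequality is available on it. The next two lemmas bound $K$, from above
and from below, by counting long agglomerates.

\begin{lemma}\label{lem:upper}
If every $V_i^c$ contains the constants, then
\begin{equation}\label{eq:sum}
  K^{1/2}\lesssim1+\sum_{r}\Bigl((h/r)^{d-2}\,\Pi(3r)\Bigr)^{1/2},
\end{equation}
where $r$ runs over the numbers $2h,4h,8h,\dots$ not exceeding $H$. Moreover,
$K\lesssim1+(H/h)^2$ for every partition of the support points.
\end{lemma}
\begin{proof}
Let $v_r(x)$ be the mean of $v\in V$ over the ball $B(x,r)$, and let
$e_r(x)^2=r^{2-d}\int_{B(x,3r)}|\nabla v|^2$. An inverse inequality gives
$|v(x)-v_h(x)|\lesssim e_h(x)$. The Poincar\'e inequality on $B(x,3r)$ gives
\[
  |v_r(x)-v_{2r}(x)|+|v_r(x)-v_r(y)|\lesssim e_r(x)\qquad(|x-y|\le2r).
\]
Fix $y_i\in\mathcal P_i$, and let $r_i$ be the smallest of $h,2h,4h,\dots$ with
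$\diam\mathcal P_i<2r_i$. Let $v^c$ equal $v_{r_i}(y_i)$ at the interior points of
$\mathcal P_i$. At such a point,
$|v(x)-v^c(x)|\lesssim e_h(x)+e_{2h}(x)+\dots+e_{r_i}(x)$.

For $r\ge2h$, let $Z_r$ be the union of the sets $\mathcal P_i$ of diameter at
least $r$, and let $\sigma(r)$ be the largest number of points of $Z_r$ in a cube of
side $r$. Then $\sum_{x\in Z_r}e_r(x)^2\lesssim r^{2-d}\sigma(r)\norm{v}_A^2$. By
\eqref{eq:D} and the triangle inequality,
\[
  K^{1/2}\lesssim1+\sum_r\bigl((h/r)^{d-2}\sigma(r)\bigr)^{1/2}.
\]
The bound $\sigma(r)\lesssim(r/h)^d$ gives the second claim.

It remains to show that $\sigma(r)\lesssim\Pi(3r)$, and we may assume $r\ge4h$. Let
$Q$ be a cube of side $r$ that meets a set $\mathcal P_i$ of diameter at least $r$.
The box of this agglomerate comes within $h$ of $Q$ and has diameter at least
$r/2$. It therefore contains an axis-parallel segment of length $r/4$ inside the
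cube of side $2r$ concentric with $Q$. A bounded number of $(d-1)$-plates of side
$3r$ meet all such segments. Each $\mathcal P_i$ has $O(1)$ points, and the claim
follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\ell\ge h$. Suppose that in each of $J$ sets $\mathcal P_i$ we can mark more
than $\dim V_i^c$ points, at distance at least $\ell$ from each other and from
$\partial\Omega$. If $G$ balls of radius $\ell$ cover all marked points, then
\[
  K\gtrsim(h/\ell)^{d-2}\,J/G .
\]
\end{lemma}
\begin{proof}
Consider the multilinear hat functions $\psi_z$ of a Cartesian grid of step
$\ell/(2\sqrt d)$. Keep the $O(G)$ of them that are nonzero at some marked point.
They vanish on $\partial\Omega$, and none is nonzero at two marked points of the
same $\mathcal P_i$. Let $v\in V$ interpolate $\sum_z\varepsilon_z\psi_z$, where the
$\varepsilon_z$ are independent random signs. Its gradient is $O(1/\ell)$ and its
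support has measure $O(G\ell^d)$, so $\norm{v}_A^2\lesssim G\ell^{d-2}$.

For each of the $J$ sets, choose a unit vector $(c_x)$, indexed by its marked
points, that is orthogonal to the values of all functions in $V_i^c$. For every
$v^c\in V^c$,
\[
  \sum_x|v(x)-v^c(x)|^2\ge\Bigl(\sum_xc_xv(x)\Bigr)^2 .
\]
The right-hand side has expectation $\sum_xc_x^2\sum_z\psi_z(x)^2\ge2^{-d}$. By
\eqref{eq:D}, some choice of signs gives
$\min_{v^c}\norm{v-v^c}_D^2\gtrsim h^{d-2}J$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d=2,3$, let the mesh be quasi-uniform and shape-regular, and let the
agglomerates be those of a point-based or cell-based median-packed tree. If every
$V_i^c$ contains the constants, then $K\lesssim h^{-1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:plates}, $(h/r)^{d-2}\Pi(3r)\lesssim r^{1/6}h^{-1}$ for
$h\le r\le\sqrt d$. The sum in \eqref{eq:sum} is thus bounded by a geometric series
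with sum $O(h^{-1/2})$.
\end{proof}

\begin{corollary}\label{cor:repair}
In the setting of Theorem~\ref{thm:upper}, let $1\le\Lambda\le1/h$. One can split a
fraction $O(1/\Lambda)$ of the agglomerates so that $K\lesssim\Lambda^2$ whenever the
new local spaces contain the constants. The number of agglomerates grows by a
factor $1+O(1/\Lambda)$.
\end{corollary}
\begin{proof}
Split the keys of each agglomerate along a Cartesian grid of step $\Lambda h$ in
general position. The grid has $O(1/(\Lambda h))$ hyperplanes. By
\eqref{eq:growth} with $k=0$, each meets $O(h^{1-d})$ boxes of depth $k_*$. A split
agglomerate has at most $2L$ pieces, and now $H\lesssim\Lambda h$. Apply the second
claim of Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Dependence on the density contrast}

Let $\Omega=(0,1)^d$. The keys have \emph{contrast at most $\rho$} if, for some
$m\ge1$ and some integer $g\sim1/h$, each cube of the grid of step $1/g$ contains
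between $m$ and $\rho m$ keys. Grid cubes are products of the intervals
$[i/g,(i+1)/g)$, with the last interval closed. Every quasi-uniform family has
finite contrast. We set
\[
  u_*=\frac{\rho+2}3,\qquad v_*=\frac{2\rho+1}3,\qquad
  \alpha=\alpha(\rho)=\log_2\frac{v_*}{u_*}\in[0,1),
\]
and note that
\begin{equation}\label{eq:fixed}
  2u_*-v_*=1,\qquad 2v_*-u_*=\rho .
\end{equation}

\begin{theorem}\label{thm:contrast}
In the setting of Theorem~\ref{thm:upper}, let $\Omega=(0,1)^2$ and let the keys
have contrast at most $\rho$. Then
\[
  H\lesssim h^{(1-\alpha)/(1+\alpha)},\qquad
  K\lesssim h^{-\alpha(3+\alpha)/(1+\alpha)^2}.
\]
\end{theorem}
\begin{proof}
For a box $B$ of depth $k$ with sides $s_1,s_2$, let $s=\min(s_1,s_2)$ and
$u(B)=\rho mg^22^k|B|/N$. The value of $u$ on a box is the mean of its values on
the two children. Counting grid squares gives
\[
  m(gs_1-2)_+(gs_2-2)_+-1\le N2^{-k}\le\rho m(gs_1+2)(gs_2+2)+1 .
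\]
Fix a large constant $\Lambda$ and call $B$ \emph{thick} if $s\ge\Lambda h$. A thick
box has more than $2L$ keys, so it is cut. Comparing the lower bound for $B$ with
the upper bound for its children shows that each child takes at least a fraction
$c=c(\rho)>0$ of the side that is cut. For thick boxes and their children we thus
have
\begin{equation}\label{eq:range}
  1-O(h/s)\le u\le\rho+O(h/s).
\end{equation}

Follow a path of thick boxes from the root. Let $u_k$ and $v_k$ be the values of
$u$ at depths $2k$ and $2k+1$, and let $\epsilon_k$ be the value of $h/s$ at depth
$2k$. Since $s$ decreases geometrically, $\sum_k\epsilon_k\lesssim1/\Lambda$. Applying
\eqref{eq:range} to the siblings of the boxes on the path, we find
\[
  u_k\ge\tfrac12(v_k+1)-O(\epsilon_k),\qquad u_k\ge2v_{k-1}-\rho-O(\epsilon_k).
\]
Put $z_k=v_k/v_*$. By \eqref{eq:fixed}, the first inequality gives
$u_k/u_*\ge\min(1,z_k)-O(\epsilon_k)$. If $z_{k-1}\ge1$, the second gives
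$u_k/u_*\ge z_{k-1}-O(\epsilon_k)$. Using the first when $z_{k-1}<1$ and the second
otherwise, we obtain
\[
  \frac{v_k}{u_k}\le
  2^\alpha\,\frac{\max(1,z_k)}{\max(1,z_{k-1})}\,\bigl(1+O(\epsilon_k)\bigr)
  \qquad(k\ge1).
\]
The width at depth $2n$ equals $2^{-n}\prod_{k<n}v_k/u_k$. The bound telescopes, so
this width is $O(2^{-(1-\alpha)n})$. The same argument, shifted by one level, bounds
the height. The area is $\sim4^{-n}$, so thick boxes of depth $2n$ or $2n+1$ satisfy
\begin{equation}\label{eq:sides}
  2^{-(1+\alpha)n}\lesssim s_1,s_2\lesssim2^{-(1-\alpha)n}.
\end{equation}
The last thick ancestor of an agglomerate has $s\le\Lambda h/c$. For this box
$2^{-(1+\alpha)n}\lesssim h$, and \eqref{eq:sides} gives the bound on $H$.

Let $r\ge h$, and let $C$ be a large constant. By \eqref{eq:sides} and induction on
the depth, all boxes of depth $2n$ are thick and have sides larger than $r$ as long
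as $2^{-(1+\alpha)n}\ge Cr$. A $1$-plate of side $r$ meets at most two of them. Using
\eqref{eq:growth} with the largest such $n$, or with $n=0$ if there is none, gives
$\Pi(r)\lesssim r^{1/(1+\alpha)}/h$. By \eqref{eq:sum},
$K\lesssim1+H^{1/(1+\alpha)}/h$, which yields the second bound.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{L-shaped domains}

For $a,b\in(0,1)$, let
$\Omega_{a,b}=(0,1)^2\setminus\bigl([1-a,1]\times[1-b,1]\bigr)$, and call
$(1-a,1-b)$ its \emph{corner}. The \emph{exact tree} is defined like the
median-packed tree, except that each cut halves the area of $B\cap\Omega_{a,b}$ and
the cutting never stops.

\begin{definition}
The domain $\Omega_{a,b}$ is \emph{critical} if its corner lies on no cut of the
exact tree and if, from some depth on, the box containing the corner is always
cut to the left of the corner or below it.
\end{definition}

In a critical domain, the two arms of the box containing the corner eventually
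keep their lengths. The tree then peels off thinner and thinner strips along the
two re-entrant edges.

\begin{lemma}\label{lem:dense}
Let $0<s<1$ and $P_k=s+(1-s)2^{-k}$. The domain $\Omega_{a,b}$ is critical for
\begin{equation}\label{eq:ab}
  a=\prod_{k\ge0\text{ even}}\frac{P_{k+1}}{P_k},\qquad
  b=\prod_{k\ge1\text{ odd}}\frac{P_{k+1}}{P_k}.
\end{equation}
Moreover, the critical pairs $(a,b)$ are dense in $(0,1)^2$.
\end{lemma}
The choice $s=1/4$ gives the domain mentioned in the introduction.
\begin{proof}
Let $\bar X_k>a$ and $\bar Y_k>b$ be the partial products in \eqref{eq:ab} over the
indices less than $k$. Then $\bar X_k\bar Y_k=P_k$ and $ab=s$. The box
$[1-\bar X_k,1]\times[1-\bar Y_k,1]$ therefore meets the domain in a set of area
$(1-s)2^{-k}$. These boxes form a path of the exact tree, which proves the first
claim.

Consider a box with the corner in its interior. Let $\xi$ and $\eta$ be the
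fractions of its area in the domain that lie to the right of the corner and above
it, respectively. The pair $(\xi,\eta)$ lies in the triangle $\xi,\eta>0$,
$\xi+\eta<1$. For the root, $a=\xi/(1-\eta)$ and $b=\eta/(1-\xi)$, so it suffices to
prove density in this triangle. Make a vertical cut, keep the child containing the
corner, and exchange the axes. This replaces $(\xi,\eta)$ by
\[
  \Phi(\xi,\eta)=
  \begin{cases}
    \bigl(\eta\,\frac{1-2\xi}{1-\xi},\ 2\xi\bigr),&\xi<1/2,\\[2pt]
    (2\eta,\ 2\xi-1),&\xi>1/2.
  \end{cases}
\]
A point is critical exactly when its orbit avoids the line $\xi=1/2$ and uses the
second branch only finitely often.

By an \emph{arc} we mean the graph, inside the triangle, of a continuous strictly
decreasing function on an open interval. If an arc avoids the line $\xi=1/2$, its
image is an arc. The oscillations of $\log\xi$ and $\log\eta$ along it are exchanged
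by $\Phi$, and neither decreases. When the second branch is used, the oscillation
of $\log\xi$ is at most $\log2$, and it is at least doubled because
$2\xi/(2\xi-1)\ge2$. Hence, if no iterate of an arc meets the line, the second
branch is used finitely often and all points of the arc are critical.

Suppose that some arc has no critical point. Take its first iterate that meets the
line. The part of this iterate with $\xi<1/2$ is mapped to an arc $\Gamma$ with
endpoint $(0,1)$, which again has no critical point. The map $\Phi$ extends
continuously to $(0,1)$ and $(1,0)$ and exchanges them. The first iterate of
$\Gamma$ that meets the line therefore contains a piece joining one of these two
points to some $(1/2,\eta_0)$. The image of that piece is an arc joining $(0,1)$ to
$(1,0)$ or to $(2\eta_0,0)$.

On the other hand, \eqref{eq:ab} describes a continuous curve of critical points
$(\xi,\eta)=(a-s,b-s)/(1-s)$. As $s\to0$ we have $a,b\to0$, and the curve tends to
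$(0,0)$. As $s\to1$ we have $(1-a)/(1-s)\to2/3$ and $(1-b)/(1-s)\to1/3$, and the curve
tends to $(1/3,2/3)$. It must cross the last arc, which is a contradiction.
\end{proof}

To mesh $\Omega_{a,b}$, take a tensor-product grid with lines through the corner
and all steps equal to $h_0(1+O(h_0))$. Fix $0<\theta\le1/8$, and move the interior
vertices by independent vectors, uniformly distributed in
$[-\theta h_0,\theta h_0]^2$. Every outcome is a quasi-uniform, shape-regular
quadrilateral mesh with $h\sim h_0$. We use $\mathcal Q^p$ elements on it.

\begin{theorem}\label{thm:L}
Let $\Omega=\Omega_{a,b}$ be critical and meshed in this way. Assume that either
\begin{enumerate}
\item the median-packed tree is point-based and $\dim V_i^c<L$ for all $i$; or
\item it is cell-based, $p\ge2$, and $\dim V_i^c<L/2$ for all $i$.
\end{enumerate}
Then, for every $\delta\in(0,1)$ and all $h$ small enough in terms of $\delta$, it
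holds with probability at least $1-\delta$ that
\[
  K\gtrsim\delta^2h^{-2/3}.
\]
\end{theorem}
\begin{proof}
Set $T=h^{2/3}$. The first two steps hold for every outcome.

\emph{Step 1: the tree contains a strip of height $\sim T$.} Every open or closed
box $B$ contains $N(|B\cap\Omega|/|\Omega|+O(h))$ keys. Hence every box of depth $k$
satisfies
\begin{equation}\label{eq:area}
  |B\cap\Omega|=2^{-k}|\Omega|+O(h),
\end{equation}
uniformly in $k$.

Let $\bar X_k,\bar Y_k$ be the width and height of the box of the exact tree that
contains the corner. From some depth $k_0$ on, its right and upper sides stay at
fixed distances $a_0,b_0>0$ from the corner. For $k\ge k_0$ we have
$\bar X_k\bar Y_k=P_k:=a_0b_0+2^{-k}|\Omega|$, so the cut at depth $k$ multiplies one
side by $P_{k+1}/P_k$. Since $\bar X_k>a_0$ and $\bar Y_k>b_0$, the two sides tend to
$a_0$ and $b_0$. As $1-P_{k+1}/P_k\sim2^{-k}$, it follows that
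\[
  \bar X_k-a_0\sim2^{-k},\qquad\bar Y_k-b_0\sim2^{-k}.
\]

In each of the first $k_0$ boxes containing the corner, the area on one side of a
cut varies with the position of the cut at a rate bounded below. By
\eqref{eq:area}, the median-packed tree therefore has a box of depth $k_0$ within
$O(h)$ of the exact one. Let $X_k,Y_k$ be the sides of its descendant of depth $k$
with the same upper right vertex. We claim that
\begin{equation}\label{eq:shadow}
  |X_k-\bar X_k|+|Y_k-\bar Y_k|\lesssim h|\log h|
  \qquad\text{as long as }2^{-k}\ge T/8 .
\end{equation}
Suppose that this holds up to depth $k$, and that $k$ is even; the odd case is
symmetric. In the exact box, the area to the right of the corner falls short of
$2^{-k-1}|\Omega|$ by $(\bar X_{k+1}-a_0)\bar Y_k\sim2^{-k}$. Since $h|\log h|=o(T)$,
\eqref{eq:area} forces the actual cut to lie to the left of the corner too. Then
\eqref{eq:area} gives $X_jY_j=P_j+O(h)$ for $j=k,k+1$, and so
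\[
  X_{k+1}/X_k=(P_{k+1}/P_k)(1+O(h)),\qquad Y_{k+1}=Y_k .
\]
The constant here depends neither on $k$ nor on the constant in
\eqref{eq:shadow}. Multiplying $O(|\log h|)$ such relations proves
\eqref{eq:shadow}.

Choose an odd $k$ with $T/4<2^{-k}\le T$, and let $S$ be the lower child of the box
of depth $k$ just considered. It has height $\sim T$ and lies below the level of the
corner by a distance $\sim T$. It contains $J\sim Th^{-2}$ agglomerates.

\emph{Step 2: half of these agglomerates are flat.} The cuts alternate, so almost
every horizontal line meets at most $\sqrt{2J}$ of their boxes. Integrating over
the lines, we see that their heights add up to $O(T\sqrt J)$. Since
$T/\sqrt J\sim h^{4/3}$, at least $J/2$ of the boxes have height at most
$C_1h^{4/3}$, for some constant $C_1$. Call these agglomerates flat. For a small
constant $c_1$, only $O(T^2h^{-2})=o(J)$ keys of $S$ lie within $c_1T$ of
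$\partial\Omega$. We discard the agglomerates that contain them.

\emph{Step 3: many flat agglomerates are spread out.} Consider the point-based
case, and let $0<\epsilon<c_1$. Call two keys \emph{close} if their second
coordinates differ by at most $C_1h^{4/3}$ and their first coordinates by at most
$\epsilon T$. The remaining keys of $S$ lie in a deterministic strip of height
$O(T)$, away from the boundary. Their unperturbed positions leave
$O(J\epsilon T/h)$ pairs that can be close.

A support point is a fixed convex combination of the vertices of its cell. For two
different support points, the weights of some vertex differ by at least a constant
$c(p)>0$. The difference of their second coordinates therefore has a probability
density bounded by $O(1/h)$, and they are close with probability $O(h^{1/3})$. The
expected number of close pairs is $O(J\epsilon Th^{-2/3})=O(\epsilon J)$.

Take $\epsilon$ to be a small multiple of $\delta$. With probability at least
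$1-\delta$, there are at most $J/8$ close pairs. Then at least $J/4$ flat agglomerates
have all their keys at distance at least $\epsilon T$ from each other and from
$\partial\Omega$. The strip is covered by $O(\epsilon^{-2}T^{-1})$ balls of radius
$\epsilon T$, and Lemma~\ref{lem:lower} gives
\[
  K\gtrsim\epsilon^2TJ\sim\delta^2h^{-2/3}.
\]

In the cell-based case, count only pairs of cells without a common vertex. The
second coordinate of a key is the average of the highest upper vertex ordinate and
the lowest lower one. It has a density bounded by $O(1/h)$, and it is independent
for the two cells, so the count is unchanged. A flat agglomerate lies in one row of
cells, and hence has at least $L/2$ cells without common vertices. Since $p\ge2$,
each has an interior support point, which no other agglomerate can own. Apply
Lemma~\ref{lem:lower} to these points with $\ell=\epsilon T/2$.
\end{proof}

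\begin{remark}
The random perturbation is used only in Step 3, to prevent long rows of keys with
equal ordinates. On the unperturbed grid, the shape of the agglomerates depends on
how ties are broken, and we make no claim about $K$.
\end{remark}

\subsection{Unstructured square and cube}\label{sec:cube}

From now on $\Omega=(0,1)^d$, $p=1$, and the tree is point-based, so the keys are
the mesh vertices. We first prescribe the top of the tree and then construct a
mesh that produces it.

A \emph{plan} is a finite binary tree of boxes obtained from $[0,1]^d$ by cuts at
arbitrary positions, in the directions of Definition~\ref{def:tree}. The
\emph{weight} of a box $B$ of depth $k$ is $2^k|B|$. We call the directions
$2,\dots,d$ \emph{transversal}.

\begin{lemma}\label{lem:realize}
Fix $L\ge2$, $1\le\rho'<\rho$ and $C_0\ge1$. Consider a plan whose terminal boxes have
all sides at least $t$, and whose terminal weights differ at most by a factor
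$\rho'$. Let $\mathcal B$ be a family of terminal boxes at distance at least $t$ from
$\partial\Omega$, with first side $w$ and transversal sides at most $C_0t$. Assume
that $w/t$ is large enough.

Then there is a quasi-uniform, shape-regular simplicial mesh with $h\sim t$ and
contrast at most $\rho$ that has the following property. Each $B\in\mathcal B$
contributes $\gtrsim(w/t)^{1-1/d}$ agglomerates of its own, each consisting of $L$
vertices within distance $t$ of $B$ and at mutual distance $\gtrsim w$. This holds
however ties are broken. All constants depend only on $L,\rho',\rho,C_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: a mesh that follows the plan.} Let $\Lambda$ be a large constant.
Choose an integer $g\in[\Lambda/t,2\Lambda/t]$ and $N=L2^{k_*}$ with
$\Lambda\le Ng^{-d}<2\Lambda$. The terminal weights have weighted mean one, so they lie
in $[1/\rho',\rho']$. In particular, the depth $k$ of a terminal box satisfies
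$2^k\le\rho't^{-d}$, and so $k\le k_*$.

Move each cut to the nearest hyperplane of the grid of step $1/g$. This changes
volumes by factors $1+O(1/\Lambda)$. Allot $N2^{-k}$ vertices to each terminal box of
depth $k$, as evenly as possible among its grid cubes. A cube in a box of weight
$u$ receives $Ng^{-d}u^{-1}(1+O(1/\Lambda))$ vertices. Fix $\Lambda$ so large that these
numbers are at least $2^d$ and differ at most by a factor $\rho$.

Start from the Kuhn triangulation of the grid. Insert the missing vertices of each
cube by stellar subdivision, at interior points of a finer lattice of step
$\zeta\sim1/g$. The resulting mesh is conforming. Its simplices have diameter at
most $\sqrt d/g$ and volume at least $\zeta^d/d!$, so it is quasi-uniform and
shape-regular. At each cut of the plan, the two groups of vertices are equal in
number and strictly separated. The median-packed tree therefore reproduces these
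groups.

For a small constant $\epsilon<1/2$, all these properties survive displacements of
the interior vertices by vectors in $(0,\epsilon\zeta)^d$. Choose displacements for
which no two interior vertices agree in any coordinate.

\emph{Step 2: a node on one lattice line.} The node of $B\in\mathcal B$ has
$\sim w/t$ keys. Descend from it, taking at each transversal cut the child whose
keys have the smaller extent in that direction. After a bounded number of levels
we reach a node, of depth divisible by $d$, whose keys have transversal extents
less than $\zeta/2$. They come from a single lattice line, so their first coordinates
are at least $\zeta/2$ apart. Their number is $n=L2^j\sim w/t$, where $j$ is the
number of remaining levels. Of these, $j_1=\lceil j/d\rceil$ cut the first direction
and $j_2=j-j_1$ are transversal.

We may change the transversal coordinates of these keys within the ranges they
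occupy. This affects neither the earlier cuts nor the properties in Step 1. In
this way we can prescribe, at every remaining transversal cut, an arbitrary
division into halves. Indeed, for each transversal direction, record the successive
sides that a key is to take at the cuts in that direction. Then give the keys
distinct coordinates that increase with the lexicographic order of these words.

\emph{Step 3: long agglomerates.} Number the keys $1,\dots,n$ by their first
coordinate, and put $J=2^{j_2-1}$. Since $j$ is large, $J\le n/(8L)$. For
$i=0,\dots,L-1$, mark the group of $J$ keys that follow position $in/(4L)$. Keys from
different groups are at distance $\gtrsim n\zeta\sim w$.

The first cut separates the keys $1,\dots,n/2$ from the others. At the second cut,
which is transversal, let one child consist of all marked keys and of $n/4-LJ$ keys
with positions in $(n/4,n/2]$. In this child, every marked key lies to the left of
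every unmarked one. At each later transversal cut, divide evenly both the keys of
each group and the unmarked keys.

Suppose that $i_1$ cuts in the first direction and $i_2\ge1$ transversal cuts have
been made. By induction, a node with marked keys has $2^{j_2-i_2}$ of them from each
group, and they form the fraction $2^{i_1-j_1}$ of its keys. Before a cut in the
first direction this fraction is at most $1/2$, so all marked keys go to the left
child, which continues the induction. At the last level we obtain
$J\sim n^{1-1/d}$ agglomerates, each made of one key from every group.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d=2,3$, $L\ge2$ and $\delta>0$. There is a quasi-uniform, shape-regular family of
simplicial meshes of $(0,1)^d$, with $h\to0$ and regularity constants depending on
$L$ and $\delta$, such that
\[
  K\gtrsim h^{-1+\delta}
\]
for linear elements, the point-based median-packed tree, and all local coarse
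spaces with $\dim V_i^c<L$.
\end{theorem}
\begin{proof}
Fix an integer $q\ge\max(2,(d+1)/\delta)$ and define $\mu\le2^{-q}$ by
$\mu^{d-1}=2^{1-dq}$. Divide the first side of the cube into $2^q$ intervals, one of
which is $[1/4,3/4]$. Divide each transversal side into $2^q$ intervals, of which
all but the first and the last have length $\mu$. The product partition is produced
by a plan of depth $dq$. Call a box \emph{live} if it is the product of $[1/4,3/4]$
with inner transversal intervals. There are $(2^q-2)^{d-1}$ live boxes. Each has
volume $\mu^{d-1}/2=2^{-dq}$, and hence weight one.

Repeat the construction affinely in every live box, for $n$ generations in all.
Live boxes keep weight one, so the terminal weights belong to a finite set that
does not depend on $n$. The smallest side of a terminal box is $t\sim\mu^n$. The
last live boxes have first side $w=2^{-n}$ and transversal sides $\mu^n$, and they lie
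at distance $\gtrsim1$ from $\partial\Omega$.

Apply Lemma~\ref{lem:realize} to these boxes. Then $h\sim\mu^n$, that is,
$2^{qn}\sim(wh^{d-1})^{-1/d}$. Since $2^q-2\ge2^{q-1}$, the number of agglomerates
obtained is
\[
  J\gtrsim(w2^{qn})^{d-1}(w/h)^{1-1/d}\sim(w/h)^{d-1}.
\]
Lemma~\ref{lem:lower}, with $\ell\sim w$ and $G\lesssim w^{-d}$, gives
$K\gtrsim w^{d+1}h^{-1}$. Finally, $h\lesssim2^{-qn}=w^q$, so
$w^{d+1}\gtrsim h^{\delta}$.
\end{proof}

\subsection{Square with nearly uniform density}

The contrast in the preceding example grows as $\delta\to0$. We now prescribe it.

\begin{theorem}\label{thm:near}
Let $\rho>1$, $0<\beta<\alpha(\rho)$ and $L\ge2$. Consider linear elements and the
point-based median-packed tree. There is a quasi-uniform, shape-regular family of
triangulations of $(0,1)^2$, with $h\to0$ and contrast at most $\rho$, for which
\[
  H\gtrsim h^{(1-\beta)/(1+\beta)}.
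\]
There is also such a family for which $K\gtrsim h^{-3\beta/(1+3\beta)}$ whenever
$\dim V_i^c<L$ for all $i$.
\end{theorem}
\begin{proof}
Choose $\rho'\in(1,\rho)$ with $\alpha(\rho')=\beta$, and define $u_*,v_*$ from $\rho'$.
Set
\[
  \lambda=\frac{v_*}{2u_*}=2^{-(1-\beta)},\qquad
  \mu=\frac{u_*}{2v_*}=2^{-(1+\beta)}.
\]
Starting from the square, keep the fraction $\lambda$ of the width at each vertical
cut and the fraction $\mu$ of the height at each horizontal cut. The other children
are terminal. The weights of the kept boxes alternate between $v_*/u_*$ and $1$. By
\eqref{eq:fixed}, the other children have weights $1/u_*$ and $\rho'/u_*$, and $1$ lies
between these values. Keep the left and lower parts at the first two cuts, and the
right and upper parts at the next two. After $2n$ cuts, the kept box $B$ has size
$\lambda^n\times\mu^n$ and lies at distance $\gtrsim1$ from $\partial\Omega$.

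Lemma~\ref{lem:realize} with $\mathcal B=\{B\}$ gives $h\sim\mu^n$ and
$H\gtrsim\lambda^n$. This is the first claim.

For the second, choose $j$ with $2^j\sim(\lambda/\mu)^n=4^{\beta n}$, and continue the
plan by dividing $B$ into $2^j\times2^j$ equal boxes. They have weight one, width
$w\sim\mu^n$ and height $2^{-j}\mu^n$. Let $\mathcal B$ be one column of them.
Lemma~\ref{lem:realize} gives $h\sim2^{-(1+3\beta)n}$ and $J\gtrsim2^j\,2^{j/2}$
agglomerates in a set of diameter $O(w)$. Lemma~\ref{lem:lower}, with $\ell\sim w$ and
$G\lesssim1$, yields $K\gtrsim2^{3j/2}\sim2^{3\beta n}$.
\end{proof}

Letting $\beta\to\alpha(\rho)$ shows that the exponent for $H$ in
Theorem~\ref{thm:contrast} is optimal. The worst-case exponent of $1/h$ in $K$ lies
between $3\alpha/(1+3\alpha)$ and $\alpha(3+\alpha)/(1+\alpha)^2$. Both quantities are
$(1+o(1))\log_2\rho$ as $\rho\to1$. By Theorems~\ref{thm:upper} and~\ref{thm:sharp},
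the exponent tends to one as $\rho\to\infty$.

\section{Conclusions and outlook}

For the median-packed R-tree, quasi-uniformity of the mesh does not imply the
geometric hypotheses of~\cite{PFH}, and those hypotheses cannot simply be dropped.
At fixed degrees and agglomerate size, the two-level condition number is
$O(h^{-1})$, and no smaller exponent holds for all quasi-uniform families. A power
of $h$ is lost even on perturbed Cartesian grids of a dense set of L-shaped
domains. The cause lies in the agglomerates rather than in the choice of local
functions, and Corollary~\ref{cor:repair} removes it by splitting a small fraction
of them.

We have not determined the exact exponent of $K$ at a fixed contrast $\rho>1$. Nor
have we proved that $2/3$ is the exact exponent in Theorem~\ref{thm:L}, or that the
symmetric L-shape $a=b=1/2$ is affected. Whether the drift of $H/h$ measured
in~\cite{PFH} continues under further refinement of those particular meshes also
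remains open.

\begin{thebibliography}{99}
\bibitem{ABHY} L.~Arge, M.~de Berg, H.~Haverkort and K.~Yi, The priority R-tree: a
practically efficient and worst-case optimal R-tree, \emph{ACM Trans. Algorithms} 4
(2008), article 9.
\bibitem{BM} S.~Badia and J.~Manyer, Geometric multigrid preconditioners for
conforming finite element methods on arbitrarily agglomerated meshes,
arXiv:2611.06012, 2026.
\bibitem{BKSS} N.~Beckmann, H.-P.~Kriegel, R.~Schneider and B.~Seeger, The R$^*$-tree:
an efficient and robust access method for points and rectangles, \emph{Proc. ACM
SIGMOD} (1990), 322--331.
\bibitem{Ben} J.~L.~Bentley, Multidimensional binary search trees used for
associative searching, \emph{Comm. ACM} 18 (1975), 509--517.
\bibitem{BB} M.~J.~Berger and S.~H.~Bokhari, A partitioning strategy for nonuniform
problems on multiprocessors, \emph{IEEE Trans. Comput.} C-36 (1987), 570--580.
\bibitem{BK} D.~Burago and B.~Kleiner, Separated nets in Euclidean space and
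Jacobians of biLipschitz maps, \emph{Geom. Funct. Anal.} 8 (1998), 273--282.
\bibitem{DGK} C.~A.~Duncan, M.~T.~Goodrich and S.~Kobourov, Balanced aspect ratio
trees: combining the advantages of $k$-d trees and octrees, \emph{J. Algorithms} 38
(2001), 303--333.
\bibitem{EB} E.~Edwards and R.~Bridson, The discretely-discontinuous Galerkin coarse
grid for domain decomposition, arXiv:1504.00907, 2015.
\bibitem{FVZ} R.~D.~Falgout, P.~S.~Vassilevski and L.~T.~Zikatanov, On two-grid
convergence estimates, \emph{Numer. Linear Algebra Appl.} 12 (2005), 471--494.
\bibitem{FCH} M.~Feder, A.~Cangiani and L.~Heltai, R3MG: R-tree based agglomeration
of polytopal grids with applications to multilevel methods, arXiv:2404.18505, 2024.
\bibitem{Gut} A.~Guttman, R-trees: a dynamic index structure for spatial searching,
\emph{Proc. ACM SIGMOD} (1984), 47--57.
\bibitem{LW} D.~T.~Lee and C.~K.~Wong, Worst-case analysis for region and partial
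region searches in multidimensional binary search trees and balanced quad trees,
\emph{Acta Inform.} 9 (1977), 23--29.
\bibitem{McM} C.~T.~McMullen, Lipschitz maps and nets in Euclidean space,
\emph{Geom. Funct. Anal.} 8 (1998), 304--314.
\bibitem{NN} A.~Napov and Y.~Notay, An algebraic multigrid method with guaranteed
convergence rate, \emph{SIAM J. Sci. Comput.} 34 (2012), A1079--A1109.
\bibitem{Nic} R.~A.~Nicolaides, Deflation of conjugate gradients with applications
to boundary value problems, \emph{SIAM J. Numer. Anal.} 24 (1987), 355--365.
\bibitem{PFH} D.~Polverino, M.~Feder and L.~Heltai, R3MG-C: a high-order
algebraic-geometric multilevel preconditioner for continuous finite element
discretizations, arXiv:2607.28235, 2026.
\bibitem{XZ} J.~Xu and L.~T.~Zikatanov, Algebraic multigrid methods, \emph{Acta
Numer.} 26 (2017), 591--721.
\end{thebibliography}
\end{document}
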